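\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}

\title{Contracting Firing-Rate Networks: An Exact Converse under Symmetric Inhibition\\ and Optimal Neuron Filters}
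\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known LMI guarantees contraction of continuous-time firing-rate networks with monotone non-expansive activations. We prove an exact converse. A synaptic matrix satisfies the LMI with identity multiplier, at all rates below $c$, if and only if contraction at these rates persists whenever two copies of the network and any number of extra neurons are coupled by symmetric negative semidefinite weights. Here each neuron receives an arbitrary bounded input, any norm may be used, and the activation may be fixed to ReLU or tanh. The LMI therefore describes the largest convex family of contracting matrices that is closed under direct sums and contains the negative semidefinite ones. The converse extends to every stable, finite-dimensional linear filter shared by the neurons, which allows us to optimize the neuron. Every diagonally stable network becomes contracting with a suitable filter, but at an exponential price. Over all matrices with negative semidefinite symmetric part and skew part of norm at most $k$, the supremal rate for a common filter of unit speed is exactly $(\pi k/2)/\sinh(\pi k/2)$. Exponential bounds persist for filters tuned to a fixed matrix, whereas transient self-inhibition makes the price polynomial.
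\end{abstract}

\section{Introduction}

\paragraph{Motivation}
The firing-rate neural network (FRNN)
\begin{equation}\label{eq:frnn}
\dot x=-x+\Psi(Wx+u)
\end{equation}
serves as a model of neural circuits, as a plant model in data-driven control, and as a solver for implicit layers. In each role its response to a time-varying input should not depend, in the long run, on the initial state. Contraction provides this property. Gokhale, Proskurnikov, Kawano and Bullo~\cite{GPKB,GPKB2} showed that~\eqref{eq:frnn} contracts at rate $c$ for all monotone non-expansive activations if
\begin{equation}\label{eq:source}
\begin{bmatrix}-2(1-c)P&P+W^\top Q\\ P+QW&-2Q\end{bmatrix}\preceq0
\end{equation}
for some $P\succ0$ and diagonal $Q\succ0$. This is the most permissive of their conditions, and it gives the optimal rate when $W$ is symmetric.

Their goal was the largest possible set of admissible weights, and their analysis leaves two questions. The first is whether~\eqref{eq:source} is sharp in any sense for nonsymmetric $W$. Its derivation uses a quadratic norm and an S-procedure with one constraint per neuron, and either step could lose information. The second concerns Lyapunov diagonal stability of $W-I$. This condition guarantees a unique equilibrium and is strictly weaker than~\eqref{eq:source}. Since the certified set grows when discrete-time neurons are replaced by continuous-time ones~\cite{GPKB}, one may ask whether a still better neuron covers all diagonally stable matrices, and at what cost. We answer both questions, and the answer to the first is the main tool for the second.

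\paragraph{Relevant Literature}
Optimal Euclidean rates for symmetric weights are due to Centorrino et al.~\cite{CGDRB}, and conditions in the $\ell_1$ and $\ell_\infty$ norms appear in~\cite{DPB}. Diagonal stability gives global convergence of Hopfield networks with constant input~\cite{FT} and underlies well-posed implicit layers~\cite{WK,RWM}. Recent work on firing-rate networks with constant input includes~\cite{RBDBC,Asym}. Diagonal stability does not imply contraction in a constant Euclidean metric~\cite{KES,GPKB}.

Multiplier tests are known to become necessary when the class of nonlinearities is enlarged. This happens for time-varying operators with memory~\cite{MT,Sh}, for vector-valued slope-restricted maps~\cite{KS}, and, in a fixed Euclidean norm, for general cocoercive maps~\cite{DB}. Testing a system against a family of environments is also the idea behind converse passivity theorems~\cite{KvdS}. Our converse is closest in spirit to~\cite{KS}, which likewise uses several copies of the plant. It differs in that the nonlinearity remains one prescribed scalar activation, and only the weights are changed.

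Numerical ranges have been used in sufficient conditions for the stability of networks~\cite{LV}. Optimizing a filter by conformal mapping and the Schwarz lemma is a method of Khargonekar and Tannenbaum~\cite{KT}. The mechanism behind our exponential law, that a small imaginary part requires a wide frequency band, goes back to Bode~\cite{Bode}. Negative-derivative feedback has been proposed as a mechanism in cortical circuits~\cite{LG}.

\paragraph{Contributions}
Throughout, time is continuous and every neuron receives its own bounded input. The necessity results hold for any fixed activation whose slopes have infimum $0$ and supremum $1$, and they do not presuppose a norm.

First, for any linear filter shared by the neurons, Theorem~\ref{thm:converse} gives an exact criterion for contraction of all \emph{inhibitory extensions} of a matrix. For the FRNN this criterion is~\eqref{eq:source} with $Q=I$. It yields a closed-form rate and a maximality theorem for convex families of weights (Corollary~\ref{cor:max}). For a single matrix, without extensions, the LMI is not necessary (Remark~\ref{rem:single}).

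Second, we show that finitely many time constants per neuron make every diagonally stable network contracting, with unchanged equilibria (Theorem~\ref{thm:lds}). Theorem~\ref{thm:optimal} determines the best rate that a common filter of unit speed can guarantee, given bounds on the symmetric and skew parts of $W$.

Third, we examine how robust the resulting exponential price is. It persists, with a smaller exponent, for a fixed two-neuron matrix. For larger fixed matrices it persists even if each neuron has its own filter (Theorem~\ref{thm:fixed}). It disappears if neurons may inhibit themselves transiently (Proposition~\ref{pro:self}). Table~\ref{tab:rates} compares the designs.

Section~\ref{sec:background} collects definitions and standard facts. Section~\ref{sec:wave} contains the main construction, and Section~\ref{sec:converse} derives the converse from it. Section~\ref{sec:design} treats the design of neurons.

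\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\caption{Guaranteed rate over all $W$, of all sizes, with $W+W^\top\preceq0$ and $\|W-W^\top\|\le2k$}
\label{tab:rates}
\begin{tabular}{@{}lll@{}}
\toprule
Neuron & Rate & Status\\
\midrule
Standard FRNN & $1-k/2$, for $k<2$ & exact\\
Best common unit-speed filter & $\frac{\pi k/2}{\sinh(\pi k/2)}$ & exact supremum\\
Self-inhibition of gain $k^2$ & $\frac{1}{2k^2+4}$ & lower bound\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}\label{sec:background}

\subsection{Notation}
We write $\ii$ for the imaginary unit, $\|\cdot\|$ for the Euclidean and spectral norms, and $\oplus$ for the direct sum of matrices. Semidefinite matrices are understood to be symmetric or Hermitian. The numerical range of $W\in\R^{n\times n}$ is
\[
\mcN(W)=\{\eta^*W\eta:\ \eta\in\C^n,\ \|\eta\|=1\}.
\]
We call a synaptic matrix $W$ \emph{diagonally stable} if $QW+W^\top Q\prec2Q$ for some diagonal $Q\succ0$.

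An elementwise map $\Psi$ is \emph{MONE} if all difference quotients of its components lie in $[0,1]$. A scalar MONE function $\psi$ is \emph{full} if $\operatorname{ess\,inf}\psi'=0$ and $\operatorname{ess\,sup}\psi'=1$. ReLU, tanh and saturation are full. A network with activation $\psi$ applies $\psi$ at every neuron.

\subsection{Filtered networks and contraction}
A \emph{filter} is a real single-input single-output system $(A,B,C)$ with $A$ Hurwitz, whose transfer function $g(s)=C(sI-A)^{-1}B$ satisfies $g(0)=1$. Its impulse response is $\gamma(t)=C\e^{At}B$. It has \emph{unit speed} if $|\gamma(t)|\le1$ for all $t\ge0$. Some such normalization is needed to compare rates, since rescaling time multiplies the rate and $\sup|\gamma|$ by the same factor.

We study the networks
\begin{equation}\label{eq:net}
\dot x_i=A_ix_i+B_iv_i,\quad y_i=C_ix_i,\quad v=\Psi(Wy+u),
\end{equation}
where each $(A_i,B_i,C_i)$ is a filter and $u\colon[0,\infty)\to\R^n$ is bounded and measurable. The filters are \emph{common} if they coincide. The common filter $g(s)=1/(1+s)$ has unit speed and gives~\eqref{eq:frnn}. For constant $u$ and any filters, the equilibria correspond to the solutions of $y=\Psi(Wy+u)$.

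\begin{defn}
Let $c>0$. A network is \emph{$c$-contracting} if for each $c'\in(0,c)$ there is $M$ such that, for every input, any two trajectories satisfy
\begin{equation}\label{eq:contr}
\|x(t)-\tilde x(t)\|\le M\e^{-c't}\|x(0)-\tilde x(0)\|,\quad t\ge0.
\end{equation}
\end{defn}

Contraction at rate $c$ in any norm implies this property. So does contraction in any state- or time-dependent metric that is uniformly equivalent to a norm.

If $\Psi$ is MONE, the difference of two trajectories solves
\begin{equation}\label{eq:lin}
\begin{gathered}
\dot x_i=A_ix_i+B_iv_i,\qquad y_i=C_ix_i,\\
z=Wy,\qquad v=D(t)z,
\end{gathered}
\end{equation}
for a measurable diagonal $D(t)$ with entries $d_i(t)\in[0,1]$. For full activations this can be reversed.

\begin{lemma}[Realization of slopes]\label{lem:real}
Let $\psi$ be full and $0<\delta<1/2$. Let $\Delta$ be a bounded solution of~\eqref{eq:lin} on $[0,T]$ or $[0,\infty)$, with all $d_i(t)\in[\delta,1-\delta]$. For small $\varepsilon>0$, the function $\varepsilon\Delta$ is the difference of two trajectories of~\eqref{eq:net} with activation $\psi$ and the same bounded input. If $\Delta$ and $D$ have a common period, the input and both trajectories can be chosen periodic.
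\end{lemma}

\begin{proof}
Choose $a^-,a^+$ with $\psi'(a^-)<\delta$ and $\psi'(a^+)>1-\delta$. For all small $|h|$ and all $d\in[\delta,1-\delta]$, the intermediate value theorem gives $a$ between $a^-$ and $a^+$ with $\psi(a+h)-\psi(a)=dh$. The least such $a$ is lower semicontinuous in $(h,d)$, hence Borel. Let $a_i(t)$ be its value at $(\varepsilon z_i(t),d_i(t))$, where $z$ is the signal in~\eqref{eq:lin} belonging to $\Delta$.

Solve $\dot x_i=A_ix_i+B_i\psi(a_i(t))$, taking the periodic solution in the periodic case. Put $y_i=C_ix_i$ and $u=a-Wy$. Then $u$ is bounded, and both $x$ and $x+\varepsilon\Delta$ solve~\eqref{eq:net}.
\end{proof}

Apply the lemma on finite intervals and let $\delta\to0$. It follows that if~\eqref{eq:net} satisfies~\eqref{eq:contr} for one full activation, then every solution of~\eqref{eq:lin} satisfies
\begin{equation}\label{eq:linest}
\|x(t)\|\le M\e^{-c'(t-t_0)}\|x(t_0)\|,\qquad t\ge t_0 .
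\end{equation}

\subsection{Matrix inequalities}
The network~\eqref{eq:net} has the Lur'e form $\dot x=\bA x+\bB\Psi(\bH x+u)$. Put $G(s)=\bH(sI-\bA)^{-1}\bB$, so that $G=gW$ for a common filter. Consider the LMI
\begin{equation}\label{eq:lmi}
\begin{bmatrix}P\bA+\bA^\top P+2cP&P\bB+\bH^\top\\ \bB^\top P+\bH&-2I\end{bmatrix}\preceq0,\quad P\succ0 .
\end{equation}
For the FRNN this is~\eqref{eq:source} with $Q=I$. A general $Q$ amounts to rescaling the neurons, which replaces $W$ by $Q^{1/2}WQ^{-1/2}$ and leaves $D(t)$ in~\eqref{eq:lin} unchanged. The next lemma is the classical circle criterion.

\begin{lemma}\label{lem:circle}
Let $\bA+cI$ be Hurwitz. If $G+G^*\prec2I$ on the line $\re s=-c$, then~\eqref{eq:lmi} is feasible. If~\eqref{eq:lmi} holds, then $G+G^*\preceq2I$ for $\re s\ge-c$, and the system contracts at rate $c$ in the norm $(x^\top Px)^{1/2}$ for every MONE $\Psi$.
\end{lemma}

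\begin{proof}
Since $G(\infty)=0$, the strict Kalman--Yakubovich--Popov lemma~\cite{Ran} gives a symmetric $P$ that makes the block matrix negative definite. Its upper left block forces $P\succ0$. The LMI says that
\[
\re x^*P(\bA x+\bB v)+c\,x^*Px+\re v^*(\bH x-v)\le0
\]
for all $x,v$. Taking $x=(sI-\bA)^{-1}\bB v$ gives the bound on $G$. Taking $v=D(t)\bH x$ makes the last term nonnegative and gives contraction.
\end{proof}

\section{Rotating waves under symmetric inhibition}\label{sec:wave}

\begin{defn}
An \emph{inhibitory extension} of $W\in\R^{n\times n}$ is a matrix
\[
(W\oplus W\oplus0_{m\times m})-S,\qquad m\ge0,\quad S=S^\top\succeq0 .
\]
\end{defn}

The word inhibitory refers to the sign of the quadratic form of $S$. The entries of $S$ may have either sign.

We now turn any violation of the frequency inequality into a solution of~\eqref{eq:lin}. The difficulty is that the violation concerns an average over time and over neurons, whereas~\eqref{eq:lin} constrains each neuron at each instant. Strong inhibition will confine $v$ to a plane, in which it rotates. The extra neurons lower their slopes in turn as the wave passes, and so absorb the part of $z$ that is out of phase with $v$.

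\begin{lemma}[Rotating waves]\label{lem:wave}
Let $(A,B,C)$ be a common filter and let $A-\sigma I$ be Hurwitz, $\sigma\in\R$. Suppose that $\re(\lambda g(\sigma+\ii\omega))>1$ for some $\lambda\in\mcN(W)$ and $\omega\in\R$. Then, for some inhibitory extension of $W$, the system~\eqref{eq:lin} has a nonzero solution $\e^{\sigma t}p(t)$, where $p$ and $D$ are continuous with a common period and $0<d_i(t)<1$.
\end{lemma}

\begin{proof}
\emph{Step 1: the extension.}
Write $\lambda=\eta^*W\eta$ with $\|\eta\|=1$. The hypothesis is a strict inequality, so we may assume that no entry of $\eta$ vanishes. Fix $\varepsilon\in(0,1)$ so small that the hypothesis also holds for $\lambda_0=(1-\varepsilon)\lambda$. Perturb $\omega$ so that, in addition, $\omega\neq0$ and
\[
g_j:=g(\sigma+\ii j\omega)\notin\{0,\,1/\lambda_0,\,1/\bar\lambda_0\}\quad\text{for all }j\ge1 .
\]
This excludes only countably many $\omega$, because $g$ is rational and nonconstant. Put $\mu=\lambda_0g_1-1$, so that $\re\mu>0$.

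For an integer $m\ge2$ to be chosen, let $N=2n+m$, let $W_0=W\oplus W\oplus0_{m\times m}$, and define $\xi\in\C^N$ by
\[
\xi=\Bigl(\sqrt{\tfrac{1-\varepsilon}2}\,\eta,\ \ii\sqrt{\tfrac{1-\varepsilon}2}\,\eta,\ \sqrt{\tfrac\varepsilon m}\,(\e^{\ii\pi l/m})_{l=1}^m\Bigr).
\]
Then
\[
\xi^*\xi=1,\quad \xi^\top\xi=0,\quad \xi^*W_0\xi=\lambda_0,\quad \xi^\top W_0\xi=0 .
\]
Hence $\Pi=\xi\xi^*+\bar\xi\xi^\top$ is a real orthogonal projector, and $\Pi W_0\Pi=\lambda_0\xi\xi^*+\bar\lambda_0\bar\xi\xi^\top$. The extension will be
\[
W_\kappa=W_0-\kappa^{-1}(I-\Pi),\qquad\kappa>0\text{ small}.
\]

Let $T_j(\kappa)=(g_jW_\kappa-I)^{-1}$. On the range of $\Pi$, the diagonal block of $g_jW_\kappa-I$ is invertible and independent of $\kappa$. On the kernel it is $-g_j\kappa^{-1}I+O(1)$, and the off-diagonal blocks are constant. Block inversion shows that the rational function $T_j$ is regular at $\kappa=0$, with
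\begin{equation}\label{eq:T0}
T_j(0)=\frac{\xi\xi^*}{\lambda_0g_j-1}+\frac{\bar\xi\xi^\top}{\bar\lambda_0g_j-1}.
\end{equation}

Consider $\R^N$-valued trigonometric polynomials $w(\theta)=\re\sum_j\hat w_j\e^{\ii j\theta}$, with $j$ odd and positive. Define $v=T(\kappa)w$ by $\hat v_j=T_j(\kappa)\hat w_j$. For $\kappa>0$ this means $g_jW_\kappa\hat v_j=\hat v_j+\hat w_j$. The filters driven by $\e^{\sigma t}v(\omega t)$ therefore have a solution $\e^{\sigma t}p(t)$, with $p$ periodic, for which
\begin{equation}\label{eq:z}
W_\kappa y(t)=\e^{\sigma t}(v+w)(\omega t).
\end{equation}
It remains to find $\kappa>0$ and $w$ such that each ratio $w_i/v_i$ extends to a continuous positive function.

\emph{Step 2: a solution at $\kappa=0$.}
Fix $\rho_0\in(0,\re\mu)$. For large $f_0>0$, the number $f_1=\mu-\rho_0-f_0$ satisfies $|f_1|<f_0$. There is a nonnegative trigonometric polynomial $f(\theta)=\sum_jf_j\e^{\ii j\theta}$ with these two coefficients. Indeed, one can take a multiple of a shifted Fej\'er kernel of high order, plus a nonnegative constant. Now fix $m=\deg f+2$. Put $\vartheta_l=2\theta+2\pi l/m$ and
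\[
\rho_i(\theta)=\rho_0\ \ (1\le i\le2n),\qquad \rho_{2n+l}(\theta)=\rho_0+f(\vartheta_l)/\varepsilon .
\]
Let $v^0(\theta)=\re(\xi\e^{\ii\theta})$ and $w_i^0=\rho_iv_i^0$. Then $w^0$ has only odd harmonics, and
\begin{align*}
2\e^{-\ii\theta}\xi^*w^0(\theta)&=\sum_i\rho_i(\theta)\bigl(|\xi_i|^2+\bar\xi_i^{\,2}\e^{-2\ii\theta}\bigr)\\
&=\rho_0+\frac1m\sum_{l=1}^mf(\vartheta_l)\bigl(1+\e^{-\ii\vartheta_l}\bigr)\\
&=\rho_0+f_0+f_1=\mu .
\end{align*}
Here we used that averaging over $m$ equally spaced points is exact for degrees below $m$. Comparing coefficients gives $\xi^*\hat w_1=\mu$, while all other $\xi^*\hat w_j$ and all $\xi^\top\hat w_j$ vanish. By~\eqref{eq:T0}, $T(0)w^0=v^0$.

\emph{Step 3: finite inhibition.}
Each $v_i^0$ is a nonzero sinusoid. Its zeros $\theta_i+\pi\mathbb Z$ are simple, and so are those of $w_i^0$, which are the same. We must keep these zeros aligned when $\kappa>0$.

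Let $R=\diag(\rho_i(\theta_i))\succ0$. Since $g_j\to0$ as $j\to\infty$, we have $R^{-1}-T_j(0)\to R^{-1}+\Pi\succ0$. Fix an odd $J\ge\deg w^0$ for which $R^{-1}-T_J(0)$ is invertible, and restrict $w$ to degree at most $J$.

For $(w,\kappa)$ near $(w^0,0)$, put $v=T(\kappa)w$. Let $F_i(w,\kappa)$ be the zero of $v_i$ near $\theta_i$ minus the zero of $w_i$ near $\theta_i$. The map $F$ is smooth on a neighborhood in a finite-dimensional space, and $F(w^0,0)=0$. Its derivative there, in the direction $\delta w=\re(\zeta\e^{\ii J\theta})$, has components
\[
\frac{\re\bigl(\e^{\ii J\theta_i}\,[(R^{-1}-T_J(0))\zeta]_i\bigr)}{(v_i^0)'(\theta_i)} .
\]
These cover $\R^N$ as $\zeta$ ranges over $\C^N$. By the implicit function theorem, $F(w,\kappa)=0$ has solutions with $w\to w^0$ as $\kappa\to0$.

Both $v$ and $w$ change sign under $\theta\mapsto\theta+\pi$, and they are $C^1$-close to $v^0$ and $w^0$. For small $\kappa>0$, the functions $v_i$ and $w_i$ thus have the same zeros, all simple, and the same signs. Consequently $v_i/(v_i+w_i)$ extends continuously, with values in $(0,1)$. Let $d_i(t)$ be its value at $\omega t$. By~\eqref{eq:z}, $\e^{\sigma t}p(t)$ solves~\eqref{eq:lin} for the matrix $W_\kappa$. It is nonzero because $v+w\neq0$.
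\end{proof}

\section{Exact conditions for contraction of firing-rate networks}\label{sec:converse}

\begin{thm}[Exact converse]\label{thm:converse}
Let $W\in\R^{n\times n}$, let $c>0$, and let $\psi$ be full. Consider a common filter for which all eigenvalues of $A$ have real part at most $-c$. The following are equivalent.
\begin{enumerate}
\item\label{it:freq} For all $s$ with $\re s>-c$ and all $\lambda\in\mcN(W)$,
\begin{equation}\label{eq:freq}
\re g(s)\ge0\quad\text{and}\quad\re(\lambda g(s))\le1 .
\end{equation}
\item\label{it:lmi} For $W$ and each of its inhibitory extensions, the LMI~\eqref{eq:lmi} is feasible at every rate $c'\in(0,c)$.
\item\label{it:all} Every inhibitory extension is $c$-contracting for every MONE activation.
\item\label{it:one} Every inhibitory extension is $c$-contracting for the activation $\psi$.
\end{enumerate}
If~\eqref{eq:freq} fails at a point with $\re s\ge0$, then some inhibitory extension with activation $\psi$ has two distinct periodic responses to one periodic input.
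\end{thm}

\begin{proof}
Assume~\ref{it:freq}. A point in the numerical range of an extension has the form $t_1\lambda_1+t_2\lambda_2-t_3$, with $\lambda_1,\lambda_2\in\mcN(W)$, $t_i\ge0$ and $t_1+t_2\le1$. Thus extensions also satisfy~\eqref{eq:freq}. The harmonic function $\re(\lambda g)$ tends to $0$ at infinity, so the maximum principle gives $\re(\lambda g)<1$ on the open half-plane. Lemma~\ref{lem:circle} yields~\ref{it:lmi}, and it also shows that~\ref{it:lmi} implies~\ref{it:all}. Clearly~\ref{it:all} implies~\ref{it:one}.

Now let~\eqref{eq:freq} fail at $s_0$, with $\re s_0>-c$. If $\re g(s_0)<0$, replace $W$ by $W-KI$ with $K$ large. Extensions of $W-KI$ are extensions of $W$, so in all cases we may assume $\re(\lambda g(s_0))>1$ for some $\lambda\in\mcN(W)$. If $\re s_0>0$, the maximum principle gives a point on the imaginary axis with the same property. Hence Lemma~\ref{lem:wave} applies with $\sigma=\min\{\re s_0,0\}>-c$.

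The solution $\e^{\sigma t}p(t)$ is bounded on $[0,\infty)$, and its slopes lie in a compact subset of $(0,1)$. By Lemma~\ref{lem:real}, a nonzero multiple of it is a difference of two trajectories. This contradicts~\eqref{eq:contr} for $c'\in(-\sigma,c)$, so~\ref{it:one} fails. When $\sigma=0$, the periodic case of Lemma~\ref{lem:real} proves the last assertion.
\end{proof}

\subsection{Maximality of the LMI}
For the standard FRNN, define
\begin{equation}\label{eq:rate}
c(W)=1-\max_{\lambda\in\mcN(W)}\frac{|\lambda|+\re\lambda}{2}.
\end{equation}
For symmetric $W$ this is $1-\max\{\lambda_{\max}(W),0\}$, the rate of~\cite{CGDRB}. In general, $c(W)>0$ means that $\mcN(W)$ lies in the parabolic region $\re\lambda<1-(\im\lambda)^2/4$. Call a family of square matrices of all sizes \emph{convex} if its members of each size form a convex set.

\begin{cor}[The largest convex family]\label{cor:max}
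Consider the FRNN~\eqref{eq:frnn} with a full activation, and let $c\in(0,1]$.
\begin{enumerate}
\item The LMI~\eqref{eq:source} with $Q=I$ is feasible at all rates in $(0,c)$ if and only if $c(W)\ge c$. This holds if and only if every inhibitory extension of $W$ is $c$-contracting.
\item Consider the convex families of $c$-contracting matrices that are closed under direct sums and contain all negative semidefinite matrices. Then $\{W:c(W)\ge c\}$ is such a family, and it contains all the others.
\end{enumerate}
\end{cor}

\begin{proof}
For $c'<1$, the map $g(s)=1/(1+s)$ sends the half-plane $\re s>-c'$ onto the disc whose center and radius both equal $1/(2(1-c'))$. The supremum of $\re(\lambda\zeta)$ over this disc is $(|\lambda|+\re\lambda)/(2(1-c'))$. Hence~\eqref{eq:freq} holds for $\re s>-c$ exactly when $c(W)\ge c$. Lemma~\ref{lem:circle} and Theorem~\ref{thm:converse} now give (i).

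The function $|\lambda|+\re\lambda$ is convex and vanishes on $(-\infty,0]$. Therefore $\{W:c(W)\ge c\}$ has the properties listed in (ii). Let $W$ belong to another such family, and let $0<t<1$. Every inhibitory extension of $tW$ can be written as
\[
t\,(W\oplus W\oplus0)+(1-t)\bigl(-S/(1-t)\bigr),
\]
so it belongs to that family. By (i), $c(tW)\ge c$. Let $t\to1$.
\end{proof}

The members of a family in (ii) may contract in unrelated norms or metrics. Thus no change of norm and no refinement of the S-procedure can enlarge the LMI set while retaining these three structural properties.

\begin{remark}[Single matrices]\label{rem:single}
The extensions cannot be omitted. The matrix $W=-5\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$ is diagonally dominant with negative diagonal, so its FRNN contracts at rate $1$ in the $\ell_\infty$ norm. Yet $c(W)=1-\tfrac52(\sqrt2-1)<0$, and some extension has two periodic responses. That extension is the midpoint of $2(W\oplus W\oplus0)$ and $-2S$, both of which are $1$-contracting. Hence no convex sufficient condition contains, in all dimensions, both the $\ell_\infty$ condition and the symmetric condition.
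\end{remark}

\section{Applications to the design of neuron dynamics}\label{sec:design}

For $0\le\alpha<1$ and $k>0$, let $\mcL(\alpha,k)$ consist of all real square matrices with
\[
\tfrac12(W+W^\top)\preceq\alpha I,\qquad\tfrac12\|W-W^\top\|\le k .
\]
A matrix $W$ is diagonally stable exactly when some scaling $Q^{1/2}WQ^{-1/2}$ belongs to one of these classes. Fix a full activation. We say that a common filter \emph{achieves rate $c$} on $\mcL(\alpha,k)$ if it makes every member $c$-contracting. Define
\[
U=\{\zeta\in\C:\ \re\zeta>0,\ \ \alpha\re\zeta+k|\im\zeta|<1\}.
\]
This is a triangle if $\alpha>0$ and a half-strip if $\alpha=0$.

\begin{cor}\label{cor:class}
A filter achieves rate $c>0$ on $\mcL(\alpha,k)$ if and only if the eigenvalues of $A$ have real part at most $-c$ and $g$ maps the half-plane $\re s>-c$ into $\overline U$. In that case each member contracts in a weighted Euclidean norm, at any given rate below $c$, for all MONE activations.
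\end{cor}

\begin{proof}
The eigenvalue condition is necessary because $0\in\mcL(\alpha,k)$. The class is closed under inhibitory extension. The numerical ranges of its members lie in $\{\re\lambda\le\alpha,\ |\im\lambda|\le k\}$, and the member $\left[\begin{smallmatrix}\alpha&k\\-k&\alpha\end{smallmatrix}\right]$ attains both corners $\alpha\pm\ii k$. Apply Theorem~\ref{thm:converse} and Lemma~\ref{lem:circle}.
\end{proof}

If $A+cI$ is Hurwitz, the maximum principle shows that it suffices to check $g(s)\in\overline U$ on the line $\re s=-c$.

\subsection{Closing the gap to diagonal stability}

\begin{thm}[Multiple time constants]\label{thm:lds}
Let $r=\lceil3k/(1-\alpha)\rceil$. The filter
\begin{equation}\label{eq:lags}
g(s)=\frac1r\sum_{j=1}^r\frac1{1+\e^js},
\end{equation}
realized by $r$ parallel first-order lags, achieves a positive rate on $\mcL(\alpha,k)$. Every filter that does so has order at least $k/4$. Moreover, $W$ is diagonally stable if and only if some scaling $Q^{1/2}WQ^{-1/2}$ satisfies the conditions of Theorem~\ref{thm:converse} for some filter and some $c>0$.
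\end{thm}

\begin{proof}
Take $c=\delta\e^{-r}$ with $0<\delta<1$, and let $s=-c+\ii\omega$. Each $1+\e^js$ has real part in $[1-\delta,1]$. Hence $0\le\re g\le(1-\delta)^{-1}$ and, for $\omega\ne0$,
\[
|\im g|\le\frac{\sum_{j\in\mathbb Z}\operatorname{sech}(j+\log|\omega|)}{2r(1-\delta)^2}\le\frac{\pi+1}{2r(1-\delta)^2}.
\]
The last step bounds the sum of a unimodal function by its integral plus its maximum. Since $\alpha+(\pi+1)k/(2r)<1$, we have $g(s)\in\overline U$ for small $\delta$, and Corollary~\ref{cor:class} applies.

Next, let a filter of order $r'$ achieve a positive rate. Then $|g(\ii\omega)-g(-\ii\omega)|\le2/k$. The antistable function $g(-s)$ does not contribute to the Hankel operator, so all Hankel singular values of $g$ are at most $2/k$. The $H^\infty$ norm of a strictly proper stable system is at most twice the sum of its Hankel singular values~\cite{Glo}. Thus $1=g(0)\le4r'/k$.

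In the last assertion, the forward implication follows from~\eqref{eq:lags}. Conversely, \eqref{eq:freq} and the maximum principle give $\re\lambda=\re(\lambda g(0))<1$ on the numerical range of the scaled matrix. This is diagonal stability.
\end{proof}

Since scaling does not affect contraction, every diagonally stable implicit layer is the equilibrium of a contracting network~\eqref{eq:net} with the same weights and activation. However, the time constants in~\eqref{eq:lags} span a range exponential in $k$. The next theorem shows that an exponential ratio of speed to rate is unavoidable.

\subsection{The optimal filter}
With the convention $\arctan(k/0)=\pi/2$, put
\begin{gather*}
\nu=1-\frac1\pi\arctan\frac k\alpha,\qquad b=k\int_0^1\frac{\mathrm{d}t}{(1-t^2)^\nu},\\
\Phi(q)=\int_0^q\frac{\mathrm{d}t}{(1+b^2t^2)^\nu}.
\end{gather*}
By the Schwarz--Christoffel formula~\cite{DT}, $\Phi$ maps $\re q>0$ conformally onto $U$. Indeed, the prevertices $\pm\ii/b$ go to $\pm\ii/k$, with interior angle $\pi(1-\nu)=\arctan(k/\alpha)$. Near the origin, $\Phi$ is analytic and $\Phi(q)=q+O(q^3)$. On $(0,\infty)$ it increases to $1/\alpha\in(1,\infty]$ and satisfies $\Phi(q)<q$.

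\begin{thm}[Optimal rate]\label{thm:optimal}
The supremum of the rates achieved on $\mcL(\alpha,k)$ by common filters of unit speed and arbitrary order is the unique $c^\star\in(0,1)$ with $\Phi(1/c^\star)=1$. For $\alpha=0$,
\[
c^\star=\frac{\pi k/2}{\sinh(\pi k/2)} .
\]
\end{thm}

\begin{proof}
Let a filter of unit speed achieve rate $c$. By Corollary~\ref{cor:class} and the open mapping theorem,
\[
F(q)=\Phi^{-1}\bigl(g(1/q-c)\bigr)
\]
maps the right half-plane into itself. It is real for $q>0$. The Schwarz--Pick lemma gives $F'(q)\le F(q)/q$, so $F(q)/q$ is nonincreasing on $(0,\infty)$. Its limit at $0$ is $\lim_{s\to\infty}sg(s)=\gamma(0)\le1$. Hence
\[
1=g(0)=\Phi(F(1/c))\le\Phi(1/c),
\]
which means $c\le c^\star$.

Conversely, fix $c\in(0,c^\star)$ and put $g^\star(s)=\Phi(1/(s+c^\star))$. On the line $s=-c+\ii\omega$, its values lie in $U$ and tend to $0$, and $\re g^\star=(c^\star-c)\omega^{-2}+O(|\omega|^{-3})$. So, for some $\delta>0$,
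\begin{equation}\label{eq:slack}
\re g^\star\ge\frac\delta{1+\omega^2},\qquad\alpha\re g^\star+k|\im g^\star|\le1-\delta
\end{equation}
on this line. Because $g^\star(0)=1$ and $g^\star(s)=1/s+O(s^{-2})$, we can write
\[
g^\star(s)=\frac1{1+s}+\frac{s\,h(s)}{(1+s)^3},
\]
with $h$ analytic on a neighborhood of $\{\re s\ge-c\}\cup\{\infty\}$. In the variable $1/(1+s)$ this set is a closed disc with real center. The Taylor polynomials of $h$ at that center are real and converge uniformly on the disc.

Replace $h$ by such a polynomial. The result is a real rational $g$ with poles only at $-1$, with $g(0)=1$ and $sg(s)\to1$. The supremum of $(1+\omega^2)|g-g^\star|$ on the line can be made arbitrarily small. By~\eqref{eq:slack}, $g$ then maps the line into $U$, so its minimal realization achieves rate $c$. It has unit speed: for $t\ge0$,
\[
\gamma(t)=\frac1\pi\int_\R\re g(\ii\omega)\cos(\omega t)\dd\omega ,
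\]
and $\re g\ge0$ gives $|\gamma(t)|\le\gamma(0)=1$.

For $\alpha=0$ we have $\nu=1/2$, $b=\pi k/2$ and $\Phi(q)=b^{-1}\operatorname{arsinh}(bq)$, which gives the stated formula.
\end{proof}

For comparison, by Corollary~\ref{cor:class} the standard neuron achieves exactly the rate $1-k/2$ on $\mcL(0,k)$ when $k<2$, and no positive rate when $k\ge2$.

\subsection{Fixed matrices and heterogeneous neurons}
Theorem~\ref{thm:optimal} concerns a class with arbitrarily many neurons and arbitrarily strong inhibition. We now show that an exponential price is already paid for a fixed matrix, even by filters tuned to it. The reason is that two strongly coupled neurons cannot both place much of their response at the same time scale.

Let $\tau(t)=\max\{1-|t|,0\}$ and $\chi(t)=\tau(t-2)+\frac12\tau(t-3)$. Then $\chi$ is supported on $[1,4]$, and $\sum_{j\in\mathbb Z}\chi(t/2^j)=1$ for $t>0$. Since $\tau$ is the Fourier transform of a probability density, $\chi(t)=\int\hat\chi(\omega)\e^{\ii\omega t}\dd\omega$ with $\int|\hat\chi|\le3/2$.

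\begin{lemma}[Sharing a time scale]\label{lem:scale}
Let~\eqref{eq:net}, with arbitrary filters and a full activation, be $c$-contracting, and let $W_{11}=W_{22}=0$. For $\ell>0$ put
\[
m_i(\ell)=\int_0^\infty\gamma_i(t)\e^{-ct}\chi(t/\ell)\dd t .
\]
Then $|W_{12}W_{21}\,m_1(\ell)\,m_2(\ell)|\le24^2$.
\end{lemma}

\begin{proof}
Divide time into cells $[q\ell,(q+1)\ell)$, $q=0,1,\dots$. Fix an even $N$ and distinct cells $I_0=[0,\ell),I_1,\dots,I_N$ in increasing order. Let $i_0,\dots,i_N$ alternate between $1$ and $2$. For bounded $f_j\colon I_j\to\C$, define
\[
\Lambda=\int\prod_{j=0}^Nf_j(t_j)\prod_{j=1}^NW_{i_ji_{j-1}}\gamma_{i_{j-1}}(t_j-t_{j-1})\dd t ,
\]
with integration over $I_0\times\dots\times I_N$. We claim that
\begin{equation}\label{eq:multi}
|\Lambda|\le M_1\,4^N\prod_{j=0}^N\|f_j\|_\infty ,
\end{equation}
where $M_1$ does not depend on $N$ or on the choice of cells.

First let $f_1,\dots,f_{N-1}$ take values in $[0,1]$. In~\eqref{eq:lin}, set $d_{i_j}=f_j$ on $I_j$ for $1\le j<N$, and set all other slopes to zero. Start from rest and inject $v_{i_0}=f_0$ on $I_0$. By~\eqref{eq:linest} and variation of constants, the output $Y=\int_{I_N}f_Nz_{i_N}\dd t$ satisfies $|Y|\le M_1\|f_0\|_\infty\|f_N\|_\infty$.

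Only one neuron is active in each cell, and it has no self-connection. Hence $z_{i_j}$ on $I_j$ depends only on earlier cells. Repeated substitution writes $Y$ as a finite sum over increasing chains of cells from $I_0$ to $I_N$. Each term is linear in the functions $f_j$ of its chain and independent of the others. The term of the complete chain is $\Lambda$.

For $f_j$ with values in $[-1,1]$, write $f_j=f_j^+-f_j^-$. Take the alternating sum of $Y$ over the $2^{N-1}$ choices $f_j^\pm$, $1\le j<N$. All incomplete chains cancel, and $\Lambda$ remains. Splitting complex functions into real and imaginary parts costs another factor $2^{N-1}$. This proves~\eqref{eq:multi}.

Now integrate
\[
\e^{-c(t_N-t_0)}\prod_{j=1}^NW_{i_ji_{j-1}}\gamma_{i_{j-1}}(t_j-t_{j-1})\,\chi\Bigl(\frac{t_j-t_{j-1}}\ell\Bigr)
\]
over $t_0\in I_0$ and $t_0<t_1<\dots<t_N$. The result is $\ell\,(W_{12}W_{21}m_1m_2)^{N/2}$. Where the integrand is nonzero, the cell index advances by $1$, $2$, $3$ or $4$ at each step, so at most $4^N$ sequences of cells contribute. On each sequence, insert the Fourier representation of $\chi$. This expresses the integral as a superposition, of total weight at most $(3/2)^N$, of forms $\Lambda$ with $\|f_0\|_\infty\le\e^{c\ell}$ and $\|f_j\|_\infty\le1$ for $j\ge1$. By~\eqref{eq:multi},
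\[
\ell\,|W_{12}W_{21}m_1m_2|^{N/2}\le M_1\e^{c\ell}\,24^N .
\]
Take $N$th roots and let $N\to\infty$.
\end{proof}

\begin{thm}[Exponential price for a fixed matrix]\label{thm:fixed}
Let $n\ge2$ and $a>0$. Let $W\in\R^{n\times n}$ have zero diagonal and satisfy $W_{ij}W_{ji}\le-a^2$ for all $i\neq j$. Suppose that~\eqref{eq:net}, with a full activation and any filters of unit speed, is $c$-contracting with $c\in(0,1]$. Then
\[
c\le32\cdot2^{-\min\{(n-1)/2,\ a/240\}} .
\]
If the filters are common, then $c\le32\cdot2^{-a/240}$.
\end{thm}

\begin{proof}
The bounds are trivial for $a<3$, so let $a\ge3$. By~\eqref{eq:linest} with $D=0$, each $g_i$ is analytic in $\re s>-c$. Fix $i\ne j$ and put $\varrho=-W_{ij}W_{ji}\ge9$. Consider the constant slopes $d_i=1$ and $d_j=d\in(0,1]$, with all others zero. A zero of $1+d\varrho\,g_ig_j$ in the half-plane would give an exponential solution violating~\eqref{eq:linest}. Thus $1+\varrho\,g_ig_j$ omits $(-\infty,0]$, and its principal square root has positive real part. Harnack's inequality between $s=0$ and $s=c$ gives
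\[
1+\varrho\,g_i(c)g_j(c)\ge(1+\varrho)/4 ,
\]
so $g_i(c)g_j(c)\ge1/6$. Therefore $|g_i(c)|\ge1/3$ for all but at most one neuron, and for every neuron if the filters are common.

Let $J=\lceil3+2\log_2(1/c)\rceil$. Consider the scales $\ell=2^{-5},\dots,2^J$, whose number is
\[
L=J+6\le10+2\log_2(1/c).
\]
The corresponding functions $\chi(t/\ell)$ sum to $1$ on $[2^{-4},2^{J+1}]$, and their sum lies in $[0,1]$ elsewhere. Since $|\gamma_i|\le1$,
\[
\Bigl|g_i(c)-\sum_\ell m_i(\ell)\Bigr|\le\frac1{16}+\frac{\exp(-c\,2^{J+1})}c\le\frac18 .
\]
So each neuron with $|g_i(c)|\ge1/3$ can be assigned a scale at which $|m_i(\ell)|\ge1/(5L)$.

If two neurons are assigned the same scale, Lemma~\ref{lem:scale} gives $L\ge a/120$. For common filters we can always arrange this. Otherwise $L\ge n-1$. The claims follow from $c\le2^{5-L/2}$.
\end{proof}

The example separating diagonal stability from Euclidean contraction in~\cite{GPKB} is $\left[\begin{smallmatrix}0&a\\-a&0\end{smallmatrix}\right]$ with $a=4$. By Theorems~\ref{thm:optimal} and~\ref{thm:fixed}, the best rate for this matrix with a common filter of unit speed is $\e^{-\Theta(a)}$ as $a\to\infty$. Similarly, a skew-symmetric $n\times n$ matrix with off-diagonal entries $\pm n$ is diagonally stable, yet individually chosen filters of unit speed give it a rate of at most $\e^{-\Omega(n)}$.

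\subsection{Transient self-inhibition}
The preceding bounds concern the architecture~\eqref{eq:net}, in which a neuron acts on itself only through $W$. They fail once we add a self-connection that vanishes at equilibrium.

\begin{pro}\label{pro:self}
Let $W\in\mcL(\alpha,k)$ and $K=k^2/(1-\alpha)$. The network
\[
\dot x=-x+\Psi\bigl(Wx-K(x-\bar x)+u\bigr),\qquad\dot{\bar x}=-\bar x+x
\]
has the equilibria of~\eqref{eq:frnn}, with $\bar x=x$. For every MONE $\Psi$, it contracts in a weighted Euclidean norm at rate $c=(1-\alpha)^2/(2k^2+4)$.
\end{pro}

\begin{proof}
The claim about equilibria is immediate. With $\zeta=1/(1+s)$, the transfer matrix is $G=\zeta W-K\zeta(1-\zeta)I$. On $\re s=-c$ we have $\re\zeta=(1-c)|\zeta|^2$ and $|\zeta|\le(1-c)^{-1}$. Putting $q=|\im\zeta|$, we get $\re(\zeta(1-\zeta))=2q^2-c|\zeta|^2$. For a unit vector $\eta$,
\begin{align*}
\re\eta^*G\eta&\le(\alpha+Kc)|\zeta|^2+kq-2Kq^2\\
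&\le\frac{\alpha+Kc}{(1-c)^2}+\frac{1-\alpha}8 .
\end{align*}
This is less than $1$ whenever $(K+2)c<\frac78(1-\alpha)$. Our choice gives $(K+2)c\le\frac12(1-\alpha)$, so Lemma~\ref{lem:circle} applies.
\end{proof}

The impulse response of the added self-connection is bounded by $K$. If time is rescaled to give it unit speed too, the rate remains inverse polynomial in $1+k$ and $(1-\alpha)^{-1}$.

\section{Conclusion}

The continuous-time MONE inequality of~\cite{GPKB} has an exact meaning for nonsymmetric weights: it describes contraction that survives inhibitory extension, in whatever norm contraction is measured. The same converse reduces the search for the best common neuron filter to a conformal mapping problem. Filters close the gap between contraction and diagonal stability, at a cost exponential in the skew-symmetric gain, while transient self-inhibition closes it at polynomial cost.

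Three questions remain open. Our converse gives no bound on the inhibition it needs, and we do not know the exact rate when $\|W\|$ is bounded. We do not know whether an exponential bound holds when every synapse has its own filter and self-connections are absent. Finally, the rate in Proposition~\ref{pro:self} is only a lower bound on what self-connections can achieve.

\end{document}
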